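\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Dimension Independent Minimax Regret for\\ Overparameterized Bandit Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax regret of unconstrained bandit convex optimization in high dimension, in terms of how much the losses increase under Gaussian perturbation. With one loss value per round, the known regret bounds are trivial once the dimension exceeds $\sqrt T$. We show that the minimax regret in this regime is $\Theta(\min\{T,\sqrt\tau\,T^{3/4}\})$ when the Hessians have trace at most $\tau\ge1$, and $\Theta(T^{5/6})$ for averages of Lipschitz losses of linear models whose features are never observed. With two values per round the rates are $\Theta(\min\{T,\tau^{1/3}T^{2/3}\})$ and $\Theta(T^{3/4})$. The upper bounds hold in every dimension, and are attained by gradient descent with Gaussian perturbations and weight decay. The proof treats the error of the gradient estimate in the way that privacy noise is treated in the Langevin analysis of DP-SGD.
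\end{abstract}

\section{Introduction}

Let $f_1,\ldots,f_T$ be convex, $1$-Lipschitz losses on $\R^d$, chosen in advance and hidden from a learner. In round $t$ the learner picks $x_t\in\R^d$ and is told the single number $f_t(x_t)$. It aims to keep the regret
\begin{equation}
\E\Big[\sum_{t=1}^T f_t(x_t)-\min_{\|u\|\le1}\sum_{t=1}^T f_t(u)\Big]
\label{eq:regret}
\end{equation}
small. Minimizing a fixed convex function from noisy evaluations is a special case.

The classical method perturbs the current iterate $w_t$ and takes a gradient step with the estimate
\begin{equation}
\frac1s\, f_t(w_t+sZ_t)\,Z_t,\qquad Z_t\sim N(0,I).
\label{eq:estimate}
\end{equation}
The squared norm of this vector is proportional to $d$, and methods of this type have regret $O(\sqrt d\,T^{3/4})$ \citep{fkm}. For $d\ge\sqrt T$ this is no better than always playing the origin, whereas a learner that sees gradients has regret $O(\sqrt T)$ in every dimension. For general convex losses a polynomial dependence on $d$ is necessary \citep{shamir13}. This leaves open whether the losses used in machine learning, such as the logistic or hinge loss of a large linear model, can be learned from their values alone, and at what rate.

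We answer this question using an idea from differential privacy. \citet{mmz} analyze DP-SGD as a Langevin algorithm, following \citet{fmz}. They compare the noisy iterate with a \emph{random} comparator that carries noise of its own. The norm of the injected noise then drops out of the bound. What remains is the increase of the loss under an isotropic perturbation, which is controlled by the trace of the Hessian. Our observation is that the error of \eqref{eq:estimate} can be handled in the same way. This error is not Gaussian, and its scale depends on the iterate, so their entropy argument does not apply to it. We replace that argument by an explicit coupling, and we prove that the resulting bounds are optimal up to absolute constants.

\section{Related Work}

The dependence on dimension is the central question of bandit convex optimization. After \citet{fkm}, the rate in $T$ was improved to $T^{2/3}$ for smooth losses \citep{sahatewari} and to $\sqrt T$ in general \citep{ble}, with polynomial factors in $d$. \citet{bjlr} recently obtained $\tilde O(d^{3/2}\sqrt T)$, and \citet{rh} proved a lower bound of order $d^{4/3}\sqrt T$ for long horizons. With two values per round \citep{adx} the optimal regret is of order $\sqrt{dT}$ \citep{djww,shamir17}. These upper bounds are trivial for $d\ge\sqrt T$ and $d\ge T$ respectively.

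The closest results are those of \citet{yue}, \citet{mezo} and \citet{dpzero}, who replace $d$ by the trace or the effective rank of the Hessian in zeroth-order optimization. They study one fixed smooth objective, take differences of accurate evaluations of the same loss, and bound the decrease of that objective. Their results do not cover one noisy value per round, changing losses, or nonsmooth losses.

Other structural assumptions have also been used. \citet{wdbs} allow noisy values and obtain error $T^{-1/4}$, up to factors in the sparsity and $\log d$. They assume exactly sparse gradients, an entrywise $\ell_1$ bound on the Hessian and an $\ell_1$ bound on the minimizer, and they ask whether an $\ell_1$ bound on the gradients can replace exact sparsity. Random embeddings handle objectives that depend on a low dimensional subspace \citep{rembo}. For ridge losses sharing one hidden direction, \citet{lattimore} obtains $\tilde O(d\sqrt T)$. A learner that \emph{observes the features} can explore in the space of predictions and obtain regret $O(T^{3/4})$ in every dimension \citep{vemula,pseudo}.

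We assume neither sparsity, low rank, nor access to features. To our knowledge, these are the first dimension independent regret bounds for one-point feedback without such assumptions. The matching lower bounds cover the whole range of dimensions in which the general bounds above are all trivial.

\section{Main Results}

\begin{algorithm}[h]
\SetAlgoLined
\KwInput{horizon $T$, radius $s\in(0,1]$, accuracy $\eps\in(0,1]$}
Set $w_1=0$ and $\eta=1/(40\eps T)$\\
\For{$t=1,\ldots,T$}{
Draw $Z_t\sim N(0,I)$\\
One point: query $w_t+sZ_t$, and let $y_t$ be the observed value clipped to $[-1/\eps,1/\eps]$\\
Two points: query $w_t\pm sZ_t$, and let $y_t=\frac12[f_t(w_t+sZ_t)-f_t(w_t-sZ_t)]$\\
Update $w_{t+1}=(1-1/T)\,w_t-(\eta/s)\,y_tZ_t$
}
\caption{Bandit SGD with weight decay}
\label{alg}
\end{algorithm}

Algorithm~\ref{alg} is the Gaussian random search of \citet{ns}, also used as an evolution strategy \citep{salimans}, with weight decay and clipping. It needs $O(d)$ time per round and $O(d)$ memory. It performs no projection.

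\begin{definition}
A possibly random sequence $f_1,\ldots,f_T$ is drawn before play, independently of the learner's randomness. In the one point setting the learner queries one point of $\R^d$ per round, and $\Reg$ is given by \eqref{eq:regret}. In the two point setting it chooses two points, sees both values, and is charged their average.
\end{definition}

Throughout, $\|\cdot\|$ is the Euclidean norm and $Z$ is a standard Gaussian vector. The losses are subject to two conditions.

\begin{assumption}
\label{as:lip}
Every $f_t$ is convex and $1$-Lipschitz, and $\frac1T\sum_t\E f_t(0)^2\le1$.
\end{assumption}

\begin{assumption}
\label{as:mod}
For all $t$, all $w\in\R^d$ and all $r>0$,
\[
\E_Z f_t(w+rZ)-f_t(w)\le\omega(r).
\]
Here $\omega$ is a known positive function such that $\omega(r)/r$ is nondecreasing, $\omega(r)/r^2$ is nonincreasing, and $\omega(1)\ge1$.
\end{assumption}

Assumption~\ref{as:lip} fixes the scale. For Lipschitz constant $G$ and comparator radius $R$, apply the results to $f_t(Rw)/(GR)$. Evaluation noise of bounded variance is included as a random additive constant in $f_t$. In Assumption~\ref{as:mod}, the condition $\sup_w\trace\nabla^2f_t(w)\le\tau$ with $\tau\ge1$ allows $\omega(r)=\tau r^2$. The Hessians need not be dominated by a common matrix of small trace. The conditions on $\omega$ make it continuous and increasing, so the equations for $s$ below have unique solutions, which lie in $(0,1]$.

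\subsection*{One Point Setting}

\begin{theorem}
\label{thm:one}
Define $s$ by $\omega(s)s^2=T^{-1/2}$, and put $\eps=\omega(s)$ and $\beps=\min\{1,\eps\}$. Consider losses satisfying Assumptions~\ref{as:lip} and~\ref{as:mod}.
\begin{enumerate}
\item[(a)] If $\eps\le1$, then in every dimension Algorithm~\ref{alg} with one query per round has $\Reg\le262\,\eps T$.
\item[(b)] If $d\ge\beps\sqrt T$, then every one point learner has $\Reg\ge\beps T/70$ on some i.i.d.\ sequence of such losses.
\end{enumerate}
\end{theorem}

Playing the origin has regret at most $T$. The minimax regret is therefore $\Theta(\beps T)$ for all $d\ge\beps\sqrt T$, and in particular for all $d\ge\sqrt T$.

\subsection*{Two Point Setting}

A second value cancels the level of the loss, which lowers the noise by a factor $s$.

\begin{theorem}
\label{thm:two}
Define $s$ by $\omega(s)s=T^{-1/2}$, and put $\eps=\omega(s)$ and $\beps=\min\{1,\eps\}$. Consider losses satisfying Assumptions~\ref{as:lip} and~\ref{as:mod}.
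\begin{enumerate}
\item[(a)] If $\eps\le1$, then in every dimension Algorithm~\ref{alg} with two queries per round has $\Reg\le43\,\eps T$.
\item[(b)] If $d\ge\beps^2T$, then every two point learner has $\Reg\ge\beps T/2000$ on some i.i.d.\ sequence of such losses.
\end{enumerate}
\end{theorem}

Both theorems carry over to stochastic optimization. Suppose the $f_t$ are i.i.d.\ with mean $F$, and let $\bar w=\frac1T\sum_tw_t$. Since $w_t$ is independent of $f_t$, Jensen's inequality gives $\E F(\bar w)-\min_{\|u\|\le1}F(u)\le\Reg/T$. We prove the lower bounds for an arbitrary final output. Thus, when the Hessian has trace at most $\tau$ and $d$ is large, $\Theta(\tau^2/\alpha^4)$ noisy evaluations are necessary and sufficient to reach a small error $\alpha$.

The model allows unconstrained queries, measures curvature by the trace, and fixes the losses in advance. The next result shows that each of these is needed.

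\begin{theorem}
\label{thm:limits}
Consider losses satisfying Assumption~\ref{as:lip} with $\trace\nabla^2f_t\le1$ everywhere, and make any one of the following changes.
\begin{enumerate}
\item[(a)] The queries must lie in a ball about the origin whose radius does not depend on $d$.
\item[(b)] The trace is replaced by the Schatten $q$-norm, for a fixed $q>1$.
\item[(c)] The loss $f_t$ may depend on the queries of earlier rounds.
\end{enumerate}
Then for every $T$ and all sufficiently large $d$, every one point or two point learner can be forced to have regret at least $T/20$.
\end{theorem}

\subsection{Example: Linear models with hidden features}

Let each loss be an average of ridge functions,
\begin{equation}
f_t(w)=\E_{(x,\phi)\sim\mu_t}\,\phi(\ip xw),\qquad \|x\|\le1,
\label{eq:ridge}
\end{equation}
where $\phi$ is convex and $1$-Lipschitz. This covers a single example, a minibatch, or a population risk. The learner sees neither $x$ nor $\phi$. Since $\E|\ip xZ|\le1$, we may take $\omega(r)=r$. If also $\phi''\le1$, the Hessian has trace at most one. The theorems give the following minimax rates in high dimension, each capped at $T$.

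\begin{center}
\begin{tabular}{lccc}
\toprule
Class of losses & $\omega(r)$ & One point & Two points\\
\midrule
$\trace\nabla^2f_t\le\tau$ & $\tau r^2$ & $\tau^{1/2}T^{3/4}$ & $\tau^{1/3}T^{2/3}$\\
\eqref{eq:ridge} with $\phi''\le1$ (contains the logistic loss) & $r^2$ & $T^{3/4}$ & $T^{2/3}$\\
\eqref{eq:ridge} (contains the hinge loss) & $r$ & $T^{5/6}$ & $T^{3/4}$\\
\bottomrule
\end{tabular}
\end{center}

The hard instances belong to the listed classes, as we check in Section~\ref{sec:lower}.

Theorem~\ref{thm:one} also answers the question of \citet{wdbs}. Their $\ell_1$ bounds on the Hessian and the minimizer imply bounds on the trace and the Euclidean norm. Hence the rate $T^{-1/4}$ holds with no sparsity and no factor of $\log d$. The Hessian condition can be dropped as well. If $\|\nabla f_t\|_1\le1$, then $f_t$ is $1$-Lipschitz in $\ell_\infty$, so we may take $\omega(r)=r\sqrt{2\ln(2d)}$. The error is then $O((\ln 2d)^{1/3}T^{-1/6})$.

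\section{Analysis of Bandit SGD}

Let $p=2$ in the one point setting and $p=1$ in the two point setting. Whenever we analyze Algorithm~\ref{alg} we assume $\eps\le1$. The choice of parameters gives
\begin{equation}
\eps^2s^{2p}T=1,\qquad \eta^2=\frac{s^{2p}}{1600\,T}.
\label{eq:param}
\end{equation}
Write $\E_t$ for the expectation over $Z_t$, given all the losses and $Z_1,\ldots,Z_{t-1}$. Define
\[
h_t(w)=\E_Zf_t(w+sZ),\quad g_t=\tfrac1s\E_t[y_tZ_t],\quad b_t=\|\nabla h_t(w_t)-g_t\|,\quad A_t=(\E_ty_t^8)^{1/8}.
\]
In both settings the conditional expected loss in round $t$ is $h_t(w_t)$.

We split the iterate as $w_t=v_t+N_t$, where $v_1=N_1=0$ and
\begin{equation}
v_{t+1}=(1-\tfrac1T)v_t-\eta g_t,\qquad
N_{t+1}=(1-\tfrac1T)N_t-\eta\big(\tfrac1s y_tZ_t-g_t\big).
\label{eq:split}
\end{equation}
Such auxiliary sequences are familiar from perturbed iterate analysis \citep{mania}. Here $\|N_t\|$ can be of order $s\sqrt d$, and we never bound it. Instead, $u+N_t$ plays the role of the random comparator of \citet{mmz}, where $u$ is a minimizer in \eqref{eq:regret}. Note that $u$ depends only on the losses. Finally, set
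\[
V=\E\sum_{t=1}^T\|v_t\|^2,\qquad Q=\E\sum_{t=1}^TA_t^2 .
\]
This section states the intermediate results and derives the theorems from them. Their proofs are in Section~\ref{sec:proofs}.

\subsection{Proof of Theorem~\ref{thm:one}}

\subsubsection*{Convergence Analysis}

Smoothing turns Assumption~\ref{as:mod} into a bound on the trace, even when the losses are not smooth.

\begin{lemma}
\label{lem:basic}
Each $h_t$ is convex, smooth and $1$-Lipschitz, with $f_t\le h_t\le f_t+\eps$ and $\trace\nabla^2h_t\le4\eps/s^2$. Moreover $\|g_t\|\le1$. In the one point setting $b_t\le\eps^2A_t^2$. In the two point setting $b_t=0$ and $A_t\le3s$.
\end{lemma}

Against the random comparator, the algorithm behaves like gradient descent without noise.

\begin{proposition}
\label{prop:conv}
In both settings, for every realization,
\[
\sum_{t=1}^T[h_t(w_t)-h_t(u+N_t)]\le41\eps T-20\eps\sum_{t=1}^T\|v_t\|^2+\Big(1+\frac1{40\eps}\Big)\sum_{t=1}^Tb_t .
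\]
\end{proposition}

\subsubsection*{Noise Analysis}

It remains to compare $u+N_t$ with $u$. Although $N_t$ is not Gaussian, its effect on a convex function is still governed by the trace of the Hessian.

\begin{proposition}
\label{prop:noise}
Let $\Psi\ge0$ be a convex $C^2$ function with $\Psi(0)=0$ and $\trace\nabla^2\Psi\le\kappa$ everywhere, for a constant $\kappa$. It may depend on the losses, but not on $Z_1,\ldots,Z_T$. Then for all $t\le T$,
\[
\E\,\Psi(N_t)\le28\,\kappa\,(\eta/s)^2\,Q .
\]
\end{proposition}

For a point $z$ that depends only on the losses, let
\[
D_{t,z}(x)=h_t(z+x)-h_t(z)-\ip{\nabla h_t(z)}{x}.
\]
Proposition~\ref{prop:noise} applies to $D_{t,z}$ with $\kappa=4\eps/s^2$. By \eqref{eq:param},
\begin{equation}
\E D_{t,z}(N_t)\le0.07\,\eps\,s^{2p-4}\,Q/T .
\label{eq:bregman}
\end{equation}
Given the losses, $N_t$ has mean zero. Hence $\E[h_t(u+N_t)-f_t(u)]\le\eps+\E D_{t,u}(N_t)$. Adding this to Proposition~\ref{prop:conv} gives the following bound.

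\begin{corollary}
\label{cor:master}
In both settings,
\[
\Reg\le42\eps T-20\eps V+\Big(1+\frac1{40\eps}\Big)\E\sum_{t=1}^Tb_t+0.07\,\eps\,s^{2p-4}Q .
\]
\end{corollary}

\subsubsection*{Stability Analysis}

With one query per round, large loss values create more noise, and more noise creates larger loss values. We cannot project $v_t$ onto a ball, because the learner does not know it. Clipping is enough to control this feedback.

\begin{proposition}
\label{prop:stable}
In the one point setting, $Q\le200T+8V$.
\end{proposition}

The term $8V$ will be cancelled by the negative term that weight decay contributes to Corollary~\ref{cor:master}. A regularizer is used for a similar cancellation by \citet{zc}.

\subsubsection*{Lower Bound}

\begin{proposition}
\label{prop:lowone}
Let $d\ge\beps\sqrt T$. Consider a one point learner that outputs $\hat w\in\R^d$ after $T$ rounds. There is a finite family of loss distributions, not depending on the learner, with the following properties. Each satisfies Assumptions~\ref{as:lip} and~\ref{as:mod}, and its mean $F$ has a global minimizer in the unit ball. For i.i.d.\ losses from a uniformly chosen member, $\E[F(\hat w)-\min F]\ge\beps/70$.
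\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:one}}

By Lemma~\ref{lem:basic} and $\eps\le1$, the third term in Corollary~\ref{cor:master} is at most $1.025\,\eps Q$. With $p=2$ and Proposition~\ref{prop:stable},
\[
\Reg\le42\eps T-20\eps V+1.1\,\eps\,(200T+8V)\le262\,\eps T .
\]
For part (b), the query $x_t$ is independent of $f_t$, so $\Reg\ge\sum_t\E[F(x_t)-\min F]$. Apply Proposition~\ref{prop:lowone} with $\hat w=x_t$ for each $t$. The regret averaged over the family is at least $\beps T/70$, so it is that large for some member. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Lemma~\ref{lem:basic} gives $b_t=0$ and $Q\le9s^2T$. Corollary~\ref{cor:master} with $p=1$ then gives $\Reg\le42\eps T+0.63\,\eps T$, which proves part (a). Part (b) follows as above, by applying the next result to each query.

\begin{proposition}
\label{prop:lowtwo}
With $\beps$ as in Theorem~\ref{thm:two} and $d\ge\beps^2T$, the conclusion of Proposition~\ref{prop:lowone} holds for two point learners, with $\beps/2000$ in place of $\beps/70$.
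\end{proposition}

\section{Proofs of the Technical Results}
\label{sec:proofs}

We use three standard Gaussian facts. If $\varphi$ is $L$-Lipschitz, then $\E[\varphi(Z)Z]=\E\nabla\varphi(Z)$. Each tail of $\varphi(Z)-\E\varphi(Z)$ beyond $r$ has probability at most $e^{-r^2/2L^2}$, and integrating this bound gives
\begin{equation}
\big(\E|\varphi(Z)-\E\varphi(Z)|^8\big)^{1/8}\le768^{1/8}L\le3L .
\label{eq:l8}
\end{equation}
Finally, the Poincar\'e inequality states that $\mathrm{Var}\,\varphi(Z)\le\E\|\nabla\varphi(Z)\|^2$ for every $C^1$ function $\varphi$.

\subsection{Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Gaussian convolution produces a smooth function, and preserves convexity and the Lipschitz constant. Jensen's inequality and Assumption~\ref{as:mod} give $f_t\le h_t\le f_t+\eps$.

Fix $w$ and let $m(r)=\E_Zf_t(w+rZ)$. This function is convex in $r$. The heat equation gives $m'(s)=s\,\trace\nabla^2h_t(w)$. Therefore
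\[
s^2\,\trace\nabla^2h_t(w)\le m(2s)-m(s)\le\omega(2s)\le4\eps .
\]

In the two point setting, $y_t$ is an odd, $s$-Lipschitz function of $Z_t$. Thus $A_t\le3s$ by \eqref{eq:l8}, and integration by parts gives $g_t=\nabla h_t(w_t)$. In the one point setting, with $x_t=w_t+sZ_t$, integration by parts gives
\[
g_t=\E_t\big[\nabla f_t(x_t)\,\mathbf 1\{|f_t(x_t)|<1/\eps\}\big],\qquad \nabla h_t(w_t)=\E_t\nabla f_t(x_t).
\]
Hence $\|g_t\|\le1$ and $b_t\le\E_t\mathbf 1\{|y_t|=1/\eps\}\le\eps^2\E_ty_t^2\le\eps^2A_t^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Let $\lambda=40\eps$, so that $\lambda\eta=1/T$ and $v_{t+1}=v_t-\eta(g_t+\lambda v_t)$. Since $\|g_t\|\le1$, induction gives $\|v_t\|\le1/\lambda$, and so $\|g_t+\lambda v_t\|\le2$. Expanding $\|v_{t+1}-u\|^2$ and summing over $t$,
\[
\sum_{t=1}^T\ip{g_t+\lambda v_t}{v_t-u}\le\frac1{2\eta}+2\eta T .
\]
We have $\ip{v_t}{v_t-u}\ge\frac12(\|v_t\|^2-1)$ and $\frac1{2\eta}=\frac{\lambda T}2=20\eps T$. By \eqref{eq:param}, $2\eta T=\eps Ts^{2p}/20\le\eps T$. It follows that
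\[
\sum_{t=1}^T\ip{g_t}{v_t-u}\le41\eps T-20\eps\sum_{t=1}^T\|v_t\|^2 .
\]
The noise cancels in the difference $w_t-(u+N_t)=v_t-u$. By convexity,
\[
h_t(w_t)-h_t(u+N_t)\le\ip{\nabla h_t(w_t)}{v_t-u}\le\ip{g_t}{v_t-u}+(1+1/\lambda)\,b_t .
\]
Summing over $t$ completes the proof.
\end{proof}

\subsection{Noise}

We first treat a single step. The multiplier of the Gaussian vector may depend on that vector in an arbitrary way.

\begin{lemma}
\label{lem:step}
Let $\Psi$ be convex and $C^2$, with $\trace\nabla^2\Psi\le\kappa$ everywhere. Let $a=a(Z)$ be a scalar with $A=(\E a^8)^{1/8}<\infty$. Then for every $x$,
\[
\E\,\Psi\big(x+aZ-\E[aZ]\big)\le\Psi(x)+28\,\kappa A^2 .
\]
\end{lemma}

\begin{proof}
We may assume $A>0$. Define $H(z)=\frac12[\Psi(x+z)+\Psi(x-z)]-\Psi(x)$, and let $(a',Z')$ be an independent copy of $(a,Z)$. The usual symmetrization, which uses convexity twice, gives
\begin{align*}
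\E\,\Psi(x+aZ-\E[aZ])&\le\E\,\Psi(x+aZ-a'Z')\\
&\le\tfrac12\E\,\Psi(x+2aZ)+\tfrac12\E\,\Psi(x-2a'Z')=\Psi(x)+\E H(2aZ).
\end{align*}
The function $H$ is even, convex and nonnegative, with $H(0)=0$ and $\trace\nabla^2H\le\kappa$. In particular, $H(rz)$ is nondecreasing in $|r|$.

Consider first a deterministic $r$. The heat equation gives $\E H(rZ)\le\kappa r^2/2$. Since $0\preceq\nabla^2H\preceq\kappa I$ and $H\ge0$, we also have $\|\nabla H\|^2\le2\kappa H$. The Poincar\'e inequality yields $\mathrm{Var}\,H(rZ)\le2\kappa r^2\,\E H(rZ)\le\kappa^2r^4$. Hence
\[
\big(\E H(rZ)^2\big)^{1/2}\le\tfrac{\sqrt5}2\,\kappa r^2 .
\]

Now split according to the size of $a$. On the event $E_j=\{jA\le|a|<(j+1)A\}$, monotonicity gives $H(2aZ)\le H(2(j+1)AZ)$. By Markov's inequality, $\Pr(E_j)\le j^{-8}$ for $j\ge1$. Applying Cauchy--Schwarz on each $E_j$,
\[
\E H(2aZ)\le2\sqrt5\,\kappa A^2\Big(1+\sum_{j\ge1}\frac{(j+1)^2}{j^4}\Big)\le28\,\kappa A^2 ,
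\]
because the factor in parentheses equals $1+\zeta(2)+2\zeta(3)+\zeta(4)<6.14$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Under $\E_j$ the function $\Psi$ is fixed. The update of $N_j$ in \eqref{eq:split} has the form in Lemma~\ref{lem:step}, with $x=(1-1/T)N_j$ and $a=-(\eta/s)y_j$. Since $\Psi$ is convex, nonnegative and zero at the origin, $\Psi(x)\le\Psi(N_j)$. Therefore
\[
\E_j\Psi(N_{j+1})\le\Psi(N_j)+28\,\kappa\,(\eta/s)^2A_j^2 .
\]
Take expectations and sum over $j<t$.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Since $h_t$ is $1$-Lipschitz and $|h_t(0)|\le|f_t(0)|+1$,
\[
|h_t(w_t)|\le|f_t(0)|+1+\|v_t\|+|\ip{\nabla h_t(0)}{N_t}|+D_{t,0}(N_t).
\]
By \eqref{eq:l8}, the conditional $L^8$ norm of $f_t(w_t+sZ_t)-h_t(w_t)$ is at most $3$. For $c,D\ge0$ we have $\min\{1/\eps,\,c+D\}\le c+\sqrt{D/\eps}$. The clipped value therefore satisfies
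\[
A_t\le(|f_t(0)|+4)+\|v_t\|+|\ip{\nabla h_t(0)}{N_t}|+\sqrt{D_{t,0}(N_t)/\eps}.
\]
Thus clipping lets us use the first moment of $D_{t,0}(N_t)$ in place of its second moment.

Assumption~\ref{as:lip} gives $\E\sum_t(|f_t(0)|+4)^2\le25T$. Proposition~\ref{prop:noise}, applied to $\Psi(x)=\ip{\nabla h_t(0)}x^2$ with $\kappa=2$, gives
\[
\E\ip{\nabla h_t(0)}{N_t}^2\le\frac{56\,s^2Q}{1600\,T}\le0.035\,Q/T .
\]
By \eqref{eq:bregman}, $\E D_{t,0}(N_t)/\eps\le0.07\,Q/T$. Squaring the bound on $A_t$ and summing over $t$, we obtain
\[
Q\le4\,(25T+V+0.105\,Q)\le100T+4V+Q/2 .
\]
Since $Q\le T/\eps^2$ is finite, we may rearrange.
\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}

We use Assouad's method, as \citet{shamir13} and \citet{djww} do, with the number of active coordinates chosen according to $\omega$.

Define $\rho$ by $\beps\rho^p\sqrt T=1$. If $\eps\le1$ then $\rho=s$, and otherwise $s<\rho\le1$. In both cases $\rho^2\le\beps\le\omega(\rho)$. Let $k=\lfloor\rho^{-2}\rfloor$, so that $\frac12\le k\rho^2\le1$. The hypothesis on $d$ says that $d\ge\rho^{-2}\ge k$. Below, $w_i$ denotes the $i$-th coordinate of $w$.

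Let $\psi(x)=\sqrt{1+x^2}-1$. It is convex and nonnegative, with $|\psi'|\le1$ and $\psi''\le1$. Consider any function of the form
\begin{equation}
f(w)=\frac{c\,\beps}k\sum_{i=1}^k\psi(w_i/\rho-c_i)+\text{(an affine function of $w$)},\qquad 0\le c\le1 .
\label{eq:hard}
\end{equation}
It satisfies Assumption~\ref{as:mod}, because the two monotonicity conditions on $\omega$ give
\[
\E f(w+rZ)-f(w)\le\omega(\rho)\min\{r/\rho,\,r^2/\rho^2\}\le\omega(r).
\]
The first term of \eqref{eq:hard} has Lipschitz constant at most $c\beps/(\rho\sqrt k)\le\sqrt2\,c$.

Both families are indexed by a uniform $\theta\in\{\pm1\}^k$. Let $\theta^i$ be $\theta$ with its $i$-th sign flipped, and let $P_\theta$ be the law of the learner's random seed and observations. Pairing $\theta$ with $\theta^i$ shows that for every output $\hat w$,
\begin{equation}
\frac1k\sum_{i=1}^k\Pr(\theta_i\hat w_i\le0)\ge\frac12-\frac1{2k}\sum_{i=1}^k\E_\theta\TV(P_\theta,P_{\theta^i}).
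\label{eq:assouad}
\end{equation}
If the average total variation distance is at most $0.71$, the right side is at least $0.145$.

\begin{proof}[Proof of Proposition~\ref{prop:lowone}]
Let $f_t=F_\theta+\xi_t$, where the $\xi_t\sim N(0,\frac12)$ are independent scalars and
\[
F_\theta(w)=\frac{\beps}{4k}\sum_{i=1}^k\psi(w_i/\rho-\theta_i).
\]
These losses have the form \eqref{eq:hard}, are $1$-Lipschitz, and have $\E f_t(0)^2\le1$. The minimum of $F_\theta$ is zero. It is attained at $\rho\theta$, padded with zeros, which lies in the unit ball.

At every point of $\R^d$ we have $|F_\theta-F_{\theta^i}|\le\beps/(2k)\le\beps\rho^2$. The chain rule for relative entropy gives
\[
\KL(P_\theta\|P_{\theta^i})\le T\beps^2\rho^4=1 .
\]
By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$. When $\theta_i\hat w_i\le0$, the $i$-th summand of $F_\theta(\hat w)$ is at least $\psi(1)=\sqrt2-1$. Hence \eqref{eq:assouad} gives
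\[
\E F_\theta(\hat w)\ge0.145\,(\sqrt2-1)\,\beps/4\ge\beps/70 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowtwo}]
Put $\delta=\beps/(80k\rho)$ and $\sigma=1/(20\sqrt k)$. Let $\xi_t\sim N(0,I_k)$ be independent, and let $\tilde\xi_t=\xi_t\mathbf 1\{\|\xi_t\|\le8\sqrt k\}$. Identify $\R^k$ with the first $k$ coordinates of $\R^d$, and define
\[
f_t(w)=\frac{\beps}{48k}\sum_{i=1}^k\psi(w_i/\rho)-\ip{\delta\theta+\sigma\tilde\xi_t}{w}.
\]
The vector in the linear term has norm at most $\sqrt2/80+0.4<\frac12$. So $f_t$ is $1$-Lipschitz, has the form \eqref{eq:hard}, and vanishes at the origin. Since $\tilde\xi_t$ is symmetric, the mean loss is
\[
F_\theta(w)=\frac{\beps}{48k}\sum_{i=1}^k\Big[\psi(w_i/\rho)-\tfrac35\,\theta_iw_i/\rho\Big].
\]
The $i$-th bracket has minimum $-\frac15$, attained at $w_i=\frac34\rho\theta_i$, and is nonnegative when $\theta_iw_i\le0$. In particular, $F_\theta$ has a minimizer in the unit ball.

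Let $P'_\theta$ be the law obtained when $\xi_t$ is used in place of $\tilde\xi_t$. From $\beps\ge\rho^2$ we get $T\le\rho^{-6}\le8k^3$. Gaussian concentration then gives
\[
\TV(P_\theta,P'_\theta)\le8k^3e^{-49k/2}<10^{-9}.
\]
Let $\Pi_t$ be the orthogonal projection in $\R^k$ onto the span of the two queries of round $t$, restricted to their first $k$ coordinates. Under $P'_\theta$, the feedback is a known function of $\Pi_t(\delta\theta+\sigma\xi_t)$. With $e_i$ the standard basis, we have $\sum_i\|\Pi_te_i\|^2\le2$. The chain rule gives
\[
\frac1k\sum_{i=1}^k\KL(P'_\theta\|P'_{\theta^i})\le\frac1k\sum_{t=1}^T\E_{P'_\theta}\sum_{i=1}^k\frac{2\delta^2\|\Pi_te_i\|^2}{\sigma^2}\le1600\,\delta^2T\le\beps^2\rho^2T=1 .
\]
By the inequalities of Pinsker and Jensen, the average total variation distance in \eqref{eq:assouad} is at most $1/\sqrt2+2\cdot10^{-9}<0.71$. Therefore $\E[F_\theta(\hat w)-\min F_\theta]\ge0.145\,\beps/240\ge\beps/2000$.
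\end{proof}

These instances lie in the classes of the table. When $\omega(r)=\tau r^2$, their Hessians have trace at most $\beps/\rho^2\le\tau$. When $\omega(r)=r$ or $\omega(r)=r^2$, they have the form \eqref{eq:ridge}, with the coordinate vectors as features. In the two point instance, the linear term is one more ridge function, of weight $\frac12$. The required bounds on $\phi'$ and $\phi''$ follow from $\beps\le\omega(\rho)$ and $\rho\le1$.

\subsection{Necessity of the Assumptions}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
We hide a random direction, as in lower bounds for randomized first-order methods \citep{ws}. Let $d>2T$, and let $\theta$ be uniform on the unit sphere. Apply Gram--Schmidt to the queries, padding by a fixed rule so that every round adds exactly two orthonormal vectors. Let $\Pi_t$ project onto the span of the first $2t$ vectors. Define
\[
f_t(w)=\tfrac12\psi(\ip\theta w-1)+\tfrac12\psi(\|M_tw\|),
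\]
where $M_t=0$ in case (a), $M_t=d^{-1/(2q)}I$ in case (b), and $M_t=\Pi_{t-1}/\sqrt{2T}$ in case (c). We may assume $q<\infty$, since the class grows with $q$. These losses are nonnegative, convex and $1$-Lipschitz, with $f_t(0)\le1$ and $\nabla^2f_t\preceq\frac12\theta\theta^\top+\frac12M_t^2$. So the required Hessian bound holds in each case.

Let $\mathcal G_t$ be generated by the learner's seed and the coordinates of $\theta$ along the first $2t$ vectors. The feedback through round $t$ is $\mathcal G_t$-measurable, and hence so are the queries of round $t+1$. By induction and rotational invariance, given $\mathcal G_t$ the vector $(I-\Pi_t)\theta$ is uniform on a sphere in the kernel of $\Pi_t$. Consequently $\E\|\Pi_t\theta\|^2=2t/d$, and the event
\[
B_t=\{\|\Pi_t\theta\|^2\le20T/d\}
\]
has probability at least $0.9$. On $B_t$, every $z$ in the range of $\Pi_t$ satisfies
\begin{equation}
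\ip\theta z\le\tfrac12\qquad\text{or}\qquad\|z\|\ge\sqrt{d/(80T)} .
\label{eq:dichotomy}
\end{equation}

Let $x$ be a query of round $t$. In cases (a) and (b), apply \eqref{eq:dichotomy} to $z=x$ on $B_t$. The first alternative gives $f_t(x)\ge\frac12\psi(\frac12)$. For large $d$, the second alternative is impossible in case (a). In case (b) it gives $\|M_tx\|\ge\frac12$ because $q>1$, and so the same lower bound on $f_t(x)$.

In case (c), let $z=\Pi_{t-1}x$. Then $\E[\ip\theta x\mid\mathcal G_{t-1}]=\ip\theta z$, and Jensen's inequality gives
\[
\E[f_t(x)\mid\mathcal G_{t-1}]\ge\tfrac12\psi(\ip\theta z-1)+\tfrac12\psi\big(\|z\|/\sqrt{2T}\big).
\]
By \eqref{eq:dichotomy}, for large $d$ this is at least $\frac12\psi(\frac12)$ on $B_{t-1}$.

In all three cases, $\E f_t(x)\ge0.45\,\psi(\frac12)>0.053$. The comparator $\theta$ has $\E f_t(\theta)\le\frac14\E\|M_t\theta\|^2$, which tends to zero as $d\to\infty$. The regret is therefore at least $T/20$ for large $d$.
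\end{proof}

\section{Conclusion}

We determined, up to absolute constants, the minimax regret of unconstrained bandit convex optimization in high dimension, for one and two queries per round and for every modulus $\omega$ in Assumption~\ref{as:mod}. The error of a bandit gradient estimate can be moved into the comparator, as \citet{mmz} do for privacy noise, and it then costs only the trace of a Hessian. As a result, random search in parameter space learns convex linear models of any size from loss values alone. Our bounds are in expectation and require $\omega$ and $T$ to be known. They do not determine the minimax regret for dimensions below the thresholds in Theorems~\ref{thm:one} and~\ref{thm:two}.

\end{document}
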